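# Fixed-Rank Tensor Completion at the Uniqueness Threshold for Generic Integer Factors Using the $p$-adic Newton Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—About $n\log n$ random entries determine a generic tensor of side $n$, fixed order $d\ge3$ and fixed CP rank $r$, while the known polynomial-time guarantees for general factors need about $n^{d/2}$ entries. We close this gap for exact data with generic integer factors by running Newton's method in the $p$-adic metric. Our assumption is that, modulo a prime $p$, a fixed fraction of the rows of each factor matrix are nonzero multiples of each coordinate vector. This holds with high probability for arbitrary integer factors once their last bits are random, and it does not restrict coherence or conditioning. For fixed $d$, $r$ and $p$, a deterministic polynomial-time algorithm then recovers the tensor from uniformly random entries, with high probability, at the very sample that makes the completion unique. If the factors are also in general position, it recovers the tensor from an explicit expander pattern of $O(n)$ entries. With random last bits, $n^{1+\delta}$ random entries suffice whenever $rd\le c(\delta)\log n$. The entries must be known exactly, and our constants are large.**

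***Index Terms*—Low-rank tensor completion, CP rank, polynomial equations, Newton's method, Hensel lifting, sampling rate, unique completability.**

## I. Introduction

We study the exact recovery of a tensor of low CP rank from few of its entries. Algebraic geometric analyses give conditions on the sampling pattern under which generic low-rank data have a unique completion [2], [3]. For tensors of side $n$, fixed order $d$ and fixed rank $r$, Hamaguchi and Tanigawa [4] proved that $n\log n+(r+o(1))n\log\log n$ random entries suffice. These results do not provide an algorithm. Ashraphijuo, Wang and Zhang [1] asked whether the data can be retrieved at sampling rates this low, and proposed to apply Newton's method to the polynomial equations of the rank factorization. Their convergence analysis is local and concerns matrices. For tensors, their evidence is numerical.

The polynomial-time guarantees for uniformly sampled tensors are based on sums of squares [5], [6], spectral methods [7], [8] and nonconvex iterations [9], [10]. They assume incoherence and require on the order of $n^{d/2}$ entries or more. Fewer entries are known to suffice in rank one, where the problem becomes linear [8], [11], and when side information is available [12], [13]. On expander patterns, $O(n)$ entries give approximate recovery by an estimator that is not known to be efficient [14]. Barak and Moitra [5] gave evidence that $n^{3/2}$ entries are needed to complete noisy third-order tensors efficiently. For exact data, [4] notes that no polynomial-time algorithm is known with $O(n\log n)$ entries, and regards this as support for a computational gap.

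We show that there is no such gap for generic integer factors. We keep the equations and the iteration of [1], but measure the error by its divisibility by a prime $p$. The convergence region then contains a whole residue class modulo $p$, however ill-conditioned the real problem is. This class can be found from $O(n)$ entries, because divisibility of a product by $p$ is visible in the statistics of pairs of indices.

Our hypothesis, called separability modulo $p$, is that a fraction $\gamma$ of the rows of each factor matrix reduce to nonzero multiples of each coordinate vector. The other rows are arbitrary. For exact data and fixed $d,r,p,\gamma$, we prove the following.

- From any pattern satisfying two explicit uniformity conditions, the algorithm recovers all but a small fraction of the factor rows exactly. Such patterns can have $O(n)$ entries (Theorem 1).
- Under uniform random sampling, with high probability, it recovers the whole tensor at the first moment at which the completion of rank at most $r$ is unique (Theorem 3).

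Theorem 2 allows the parameters to grow. The hypothesis holds with high probability when a random bit is added to each coordinate of arbitrary integer factors (Corollary 1). To our knowledge, no earlier polynomial-time guarantee for a rank above one uses nearly linearly many uniform entries without side information or metric assumptions on the factors.

Several ingredients come from elsewhere. Newton–Hensel lifting with rational reconstruction is classical [15], [16], and has been used to lift fully specified tensor decompositions from $\mathbb F_2$ [17]. Separability is an arithmetic analogue of a condition used in nonnegative matrix factorization [18]. Our initialization uses the max-norm as in [19] and a pruning argument in the style of [20]. Hitting times of the kind in Theorem 3 were found for graph rigidity in [21]. Lattice reduction is an earlier example of arithmetic overcoming a conjectured barrier in noiseless inference [22].

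Section II describes the model and the algorithm, and Section III analyzes its convergence. Section IV determines the sampling rate. Section V treats random factors, explicit patterns and the role of exact data, and Section VI concludes.

## II. Tensor Completion Modulo a Prime

### A. Background

Let $d\ge3$, and let $\mathcal U$ have factor matrices $\mathbf A_1,\dots,\mathbf A_d\in\mathbb Q^{n\times r}$, so that
$$\mathcal U(x_1,\dots,x_d)=\sum_{l=1}^r\prod_{k=1}^d\mathbf A_k(x_k,l).$$
A *vertex* of mode $k$ is a pair $v=(k,i)$, and $\mathbf a_v$ denotes row $i$ of $\mathbf A_k$. An entry $e$ is identified with its set of $d$ vertices. For $v\in e$, let $\mathbf w(e,v)$ be the coordinatewise product of the rows $\mathbf a_u$ with $u\in e\setminus\{v\}$. Then
$$\mathcal U(e)=\langle\mathbf a_v,\mathbf w(e,v)\rangle. \tag{1}$$
The factors are in *general position* if any $r$ vectors $\mathbf w(e,v)$ with the same $v$ and distinct $e$ are linearly independent. A pattern $\Omega$ is a list of $m=Ln$ entries, called *samples*. Repeated samples are counted with multiplicity.

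Fix a prime $p$. We assume that all factor coordinates have denominators prime to $p$, and numerators and denominators at most $2^B$ in absolute value. Such numbers can be reduced modulo powers of $p$. A *unit* is one that is nonzero modulo $p$. Define
$$\sigma(v)=\{l:\mathbf a_v(l)\text{ is a unit}\},\qquad \chi(e)=\mathbf 1\{\mathcal U(e)\text{ is a unit}\}.$$

*Definition 1:* A vertex is *pure of type $l$* if $\sigma(v)=\{l\}$. Let $V_{k,l}$ be the set of such vertices in mode $k$, and let $V_l=\bigcup_kV_{k,l}$. The tensor is *$(p,\gamma)$-separable* if $|V_{k,l}|\ge\gamma n$ for all $k$ and $l$.

Throughout, $\mathcal U$ is $(p,\gamma)$-separable, and we put
$$K=(2p^r/\gamma)^d. \tag{2}$$
We will use that $K\ge4^d\ge64$, that each of $2d$, $dp$, $dr$ and $p^{rd}$ is at most $K$, that $\gamma^d\ge64/K$, and that $(\gamma/2p)^d\ge1/K$.

*Lemma 1:* (a) If $e\setminus\{v\}\subseteq V_l$, then $\mathbf w(e,v)$ is a unit in coordinate $l$ and zero modulo $p$ elsewhere. Hence $\chi(e)=1$ if and only if $l\in\sigma(v)$. Any $r$ such vectors, one for each $l$, are linearly independent.

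(b) Suppose that for some $v$ the vectors $\mathbf w(e,v)$ of the samples containing $v$ do not span $\mathbb Q^r$. Then another tensor of rank at most $r$ agrees with $\mathcal U$ on $\Omega$.

*Proof:* The first two claims of (a) follow from the definitions and (1). The $r$ vectors form a matrix that is diagonal and invertible modulo $p$, which gives the third. For (b), add to $\mathbf a_v$ a nonzero vector orthogonal to all the sampled $\mathbf w(e,v)$. The samples are unchanged, while by (a) some entry changes. ■

*Example 1:* Let $d=3$ and $r=p=2$. The rows $(3,4)$, $(5,2)$, $(7,6)$ are pure of type 1, and their entry is $105+48=153$. Replacing the first row by $(2,9)$, which has type 2, gives $70+108=178$. In both cases the two terms have comparable sizes, but the second vanishes modulo 4. The parity of the entry reveals the parity of the first coordinate of the first row.

### B. Sampling Patterns

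A *box* is a set of entries of the form $X_1\times\dots\times X_d$, and its *volume* is $\prod_k(|X_k|/n)$. A sample is *shared* by a vertex set $W$ if it contains at least two vertices of $W$.

*Definition 2:* The pattern $\Omega$ is *$\varepsilon$-uniform* if the following hold.

- (U1) The fraction of the samples lying in any box differs from its volume by at most $\varepsilon$.
- (U2) Every nonempty $W$ with $|W|\le n/K^3$ shares fewer than $L|W|/K^2$ samples.

Put $t=L/K$. We use (U2) through the following consequence.

*Lemma 2:* Under (U2), if $0<|W|\le n/K^3$, then fewer than half of the vertices of $W$ lie in $t$ or more samples shared by $W$.

*Proof:* Otherwise $W$ shares at least $t|W|/(2d)\ge L|W|/K^2$ samples. ■

### C. The Algorithm

The input consists of $p,r,\gamma,B$ and the samples with their values. The algorithm stops with failure if a step cannot be carried out, or if a computed factor coordinate has numerator or denominator above $2^{dB}$ in absolute value.

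The max-norm $\|\mathbf Z\|_{\max}$ is the minimum, over factorizations $\mathbf Z=\mathbf P\mathbf Q^\top$, of the product of the largest Euclidean row norms of $\mathbf P$ and $\mathbf Q$. Both this norm and its dual $\|\cdot\|_{\max}^*$ can be computed by semidefinite programming [23]. Set $\eta=K^{-5}$.

*1) Locations of the Pure Rows:* For $k=2,\dots,d$, let $\mathbf C_k(i,j)$ be $n/L$ times the number of samples that contain $(1,i)$ and $(k,j)$ and have $\chi=1$. Find $\mathbf Z_k$ such that
$$\|\mathbf Z_k\|_{\max}\le K,\qquad\|\mathbf Z_k-\mathbf C_k\|_{\max}^*\le9K^{-14}n^2. \tag{3}$$
Let $G_k$ be the bipartite graph joining $(1,i)$ to $(k,j)$ when $\mathbf Z_k(i,j)>1/K$. Write $\hat N(v)$ for the neighborhood of $v$, taken in $G_2$ for mode 1 and in $G_k$ for mode $k\ge2$.

Call $v$ *popular* if at least $\gamma n/2$ vertices $u$ of its mode satisfy $|\hat N(u)\triangle\hat N(v)|\le2\eta n$. Among the popular vertices of one mode with $|\hat N(v)|>3\eta n$, write $u\preceq v$ if $|\hat N(u)\setminus\hat N(v)|\le6\eta n$. This will be a preorder with $r$ minimal equivalence classes.

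Label the minimal classes of mode 1 by $1,\dots,r$. Give a minimal class of mode $k$ the label of the class of mode 1 with which it has edge density above $1/2$ in $G_k$. All other vertices stay unlabeled.

*2) Pruning:* Let $S$ be a set of labeled vertices. An *$l$-witness* for $v\in S$ is a sample $e\ni v$ whose other vertices lie in $S$ and have label $l$, and for which $\chi(e)=1$ if $v$ has label $l$ and $\chi(e)=0$ otherwise. Starting from all labeled vertices, repeatedly delete a vertex that has fewer than $t$ $l$-witnesses for some $l$. The result is the largest set $S$ from which nothing can be deleted. Let $S_l$ be its vertices with label $l$, and let $S_{k,l}$ be those in mode $k$.

*3) Initialization:* For every $l$ and every $k\ge2$, choose one vertex of $S_{k,l}$ and fix its $l$-th coordinate to be 1. Let $\mathbf z$ collect all the other coordinates $\mathbf z_v(l)$, for $v\in S$ and $1\le l\le r$. Each sample $e\subseteq S$ gives a polynomial
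$$f_e(\mathbf z)=\sum_{l=1}^r\prod_{v\in e}\mathbf z_v(l)-\mathcal U(e).$$
Define the initial point $\mathbf z^{(0)}$ modulo $p$ as follows. Its coordinate $(v,l)$ is zero if $v\notin S_l$. The remaining coordinates are nonzero and solve
$$\prod_{v\in e}\mathbf z_v(l)\equiv\mathcal U(e)\pmod p\qquad\text{for all samples }e\subseteq S_l. \tag{4}$$
After taking discrete logarithms, this is a linear system modulo $p-1$. For $p=2$ there is nothing to solve.

*4) Newton's Method and Stopping Criterion:* Select a square subsystem $\mathbf f$ of the $f_e$ whose Jacobian at $\mathbf z^{(0)}$ is invertible modulo $p$, and iterate
$$\mathbf z^{(i+1)}=\mathbf z^{(i)}-\big(\nabla\mathbf f(\mathbf z^{(i)})\big)^{-1}\mathbf f(\mathbf z^{(i)})\pmod{p^{2^{i+1}}}. \tag{5}$$
Stop when $2^i\ge2dB+2$. A fraction with numerator and denominator at most $2^{dB}$ is determined by its residue modulo any integer above $2^{2dB+1}$ that is prime to the denominator. It is found by the extended Euclidean algorithm [16, Sec. 5.10]. Apply this to each coordinate, and declare the vertices of $S$ *recovered*.

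*5) The Remaining Rows:* For an unrecovered $v$, consider the samples containing $v$ whose other vertices are all recovered. If their vectors $\mathbf w(e,v)$ span $\mathbb Q^r$, solve (1) for $\mathbf a_v$ and declare $v$ recovered. Repeat while possible. This step may use further samples in addition to $\Omega$.

## III. Convergence Analysis

In this section $\Omega$ is $\varepsilon$-uniform with $\varepsilon\le K^{-15}$. No randomness is involved, so the tensor may depend on the pattern.

We first analyze the labels. Say that a vertex is *treated correctly* if it is pure and labeled by its type, or is not pure and has no label.

*Lemma 3:* After a permutation of the $r$ terms of $\mathcal U$, Step 1 treats all but at most $n/K^4$ vertices correctly.

*Proof:* Let $\mathbf M_k(i,j)$ be the average of $\chi$ over all entries containing $u=(1,i)$ and $v=(k,j)$. If $\sigma(u)\cap\sigma(v)=\emptyset$, this average is zero. If the intersection contains $l$, then $\chi=1$ whenever the other $d-2$ vertices lie in $V_l$. In that case $\mathbf M_k(i,j)\ge\gamma^{d-2}\ge2/K$.

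A row of $\mathbf M_k$ depends only on the corresponding factor row modulo $p$. Thus $\mathbf M_k$ has at most $p^r$ distinct rows, with entries in $[0,1]$, and $\|\mathbf M_k\|_{\max}\le p^{r/2}\le K/2$.

Fix index sets $X,X'$. Split the entries with $x_1\in X$, $x_k\in X'$ and $\chi=1$ according to the residues of their $d$ factor rows. This gives at most $p^{rd}\le K$ disjoint boxes. By (U1), the sum of $\mathbf C_k-\mathbf M_k$ over $X\times X'$ has absolute value at most $K^{-14}n^2$. Grothendieck's inequality states that $\|\mathbf Z\|_{\max}^*\le2\max\mathbf x^\top\mathbf Z\mathbf y$, with the maximum over sign vectors. Therefore
$$\|\mathbf C_k-\mathbf M_k\|_{\max}^*\le8K^{-14}n^2.$$
So (3) is feasible, with slack in both constraints, and the ellipsoid method finds a solution in polynomial time. Any solution satisfies
$$\|\mathbf Z_k-\mathbf M_k\|_{\mathcal F}^2\le\|\mathbf Z_k-\mathbf M_k\|_{\max}\,\|\mathbf Z_k-\mathbf M_k\|_{\max}^*\le34K^{-13}n^2\le K^{-12}n^2.$$
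Consequently $G_k$ differs in at most $K^{-10}n^2=\eta^2n^2$ pairs from the graph that joins vertices with intersecting supports.

Fix a mode. For $\sigma\subseteq\{1,\dots,r\}$, let $N(\sigma)$ be the set of vertices on the opposite side of the graph whose support meets $\sigma$. If $\sigma\subseteq\sigma'$, then $N(\sigma)\subseteq N(\sigma')$. Otherwise $|N(\sigma)\setminus N(\sigma')|\ge\gamma n$, by separability. Call $v$ *good* if $|\hat N(v)\triangle N(\sigma(v))|\le\eta n$. At most $\eta n$ vertices of the mode are not good.

Since $12\eta<\gamma$, every good pure vertex is popular, and every popular vertex is within distance $2\eta n$ of a good one. Hence each popular $v$ has a unique set $\hat\sigma(v)$ with
$$|\hat N(v)\triangle N(\hat\sigma(v))|\le3\eta n,$$
and $\hat\sigma(v)=\sigma(v)$ if $v$ is good. The test $|\hat N(v)|>3\eta n$ says exactly that $\hat\sigma(v)\ne\emptyset$. The relation $u\preceq v$ says exactly that $\hat\sigma(u)\subseteq\hat\sigma(v)$. All singletons occur, so the minimal classes are the sets $\{v:\hat\sigma(v)=\{l\}\}$.

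Each such class has at least $\gamma n/2$ vertices. The density of $G_k$ between two classes is therefore within $4\eta/\gamma+4\eta^2/\gamma^2<1/2$ of 1 if their types agree, and of 0 otherwise. So the labels are consistent across modes, and all good vertices are treated correctly. At most $d\eta n\le n/K^4$ vertices remain. ■

A single false label could invalidate the linear systems used later. Pruning removes all of them.

*Lemma 4:* For all $k$ and $l$, we have $S_{k,l}\subseteq V_{k,l}$ and $|S_{k,l}|\ge\gamma n/2$.

*Proof:* Let $W$ be the set of falsely labeled vertices in $S$. For $v\in W$, there is an $l$ on which $\sigma(v)$ and the label of $v$ disagree. By Lemma 1(a), each $l$-witness for $v$ must contain another vertex of $W$. Lemmas 2 and 3 give $W=\emptyset$.

For the size bound, fix $k$ and $l$. Let $X$ be the set of vertices $v$ of mode $k$ that lie in fewer than $2t$ samples with $e\setminus\{v\}\subseteq V_l$. The box $X\times\prod_{k'\ne k}V_{k',l}$ has volume at least $64|X|/(Kn)$. It holds at most a fraction $2|X|/(Kn)$ of the samples. By (U1), $|X|\le K\varepsilon n$.

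Let $W_0$ consist of all these sets $X$ and the vertices not treated correctly. Then $|W_0|\le2n/K^4$. Starting with $W=W_0$, repeatedly add a new vertex that lies in at least $t$ samples meeting $W$. If $W_0$ is empty, nothing is added. Otherwise, by Lemma 2, the process stops before $|W|$ reaches $2|W_0|\le n/K^3$.

Each pure vertex outside the final $W$ has, for every $l$, at least $t$ samples whose other vertices lie in $V_l\setminus W$. By Lemma 1(a), these are $l$-witnesses. Thus the pure vertices outside $W$ all survive pruning, and $|S_{k,l}|\ge\gamma n-n/K^3\ge\gamma n/2$. ■

The next lemma controls both the initial point and the Jacobian.

*Lemma 5:* Let $G$ be an abelian group of order at most $p$. Suppose that $x:S_l\to G$ satisfies $\sum_{v\in e}x_v=0$ for every sample $e\subseteq S_l$. Then $x$ equals a constant $c_k$ on each $S_{k,l}$, and $\sum_kc_k=0$.

*Proof:* Let $c_k$ be a most frequent value on $S_{k,l}$, and let $X_k$ be its level set there. Then $|X_k|\ge\gamma n/(2p)$. The box $\prod_kX_k$ has volume at least $1/K>\varepsilon$, so it contains a sample. Hence $\sum_kc_k=0$.

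Replacing $X_k$ by any other level set $X$ in $S_{k,l}$ gives a box without samples. Its volume is at least $|X|/(Kn)$, so $|X|\le K\varepsilon n$. The set $W$ on which $x$ differs from these constants therefore has size at most $dpK\varepsilon n\le n/K^3$. Every $l$-witness for a vertex of $W$ must contain a second vertex of $W$. By Lemma 2, $W$ is empty. ■

By Lemma 4, the true values of the coordinates fixed in Step 3 are units. Rescale the columns of $\mathbf A_2,\dots,\mathbf A_d$ to make them equal to 1, and compensate in $\mathbf A_1$. This preserves $\mathcal U$, the supports and all spanning properties. Numerators and denominators are now at most $2^{dB}$. We keep the notation $\mathbf a_v$ for these rows, and write $\mathbf z^*$ for the true value of $\mathbf z$.

*Lemma 6:* The initial point is unique and satisfies $\mathbf z^{(0)}\equiv\mathbf z^*\pmod p$. The Jacobian of the polynomials $f_e$ at $\mathbf z^*$ has full column rank modulo $p$.

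*Proof:* The point $\mathbf z^*$ has the prescribed zeros and satisfies (4). Apply Lemma 5, with $G=\mathbb F_p^\times$, to the ratio of two solutions of (4). The ratio is constant on each mode, and the product of the constants is 1. The fixed coordinates force the constants to be 1 for $k\ge2$, and hence also for $k=1$.

Next, let $\mathbf h$ be in the kernel of the Jacobian modulo $p$, extended by zero to the fixed coordinates. Take an $l$-witness $e$ for $v\in S$. Since $d\ge3$, removing one vertex from $e$ leaves at least one vertex of type $l$. So the derivatives of all terms other than the $l$-th vanish modulo $p$, and
$$\sum_{u\in e}\mathbf h_u(l)\prod_{u'\in e\setminus\{u\}}\mathbf a_{u'}(l)\equiv0\pmod p. \tag{6}$$
If $v\notin S_l$, only the summand $u=v$ survives, and $\mathbf h_v(l)=0$.

For any sample $e\subseteq S_l$, (6) holds for the same reason and becomes $\sum_{u\in e}\mathbf h_u(l)/\mathbf a_u(l)\equiv0$. Lemma 5, with $G$ the additive group of $\mathbb F_p$, and the fixed coordinates show that the remaining coordinates of $\mathbf h$ vanish as well. ■

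Call a vertex set $W$ *blocked* if, for each $v\in W$, the vectors $\mathbf w(e,v)$ of the samples with $e\cap W=\{v\}$ fail to span $\mathbb Q^r$. The set left unrecovered by Step 5 is blocked. We now have the recovery guarantee for deterministic patterns.

*Theorem 1:* Let $\mathcal U$ be $(p,\gamma)$-separable, and let $\Omega$ be $\varepsilon$-uniform with $\varepsilon\le K^{-15}$. The algorithm runs in time polynomial in $n$, $m$, $p$, $B$ and $\log K$. It outputs all but at most $K^2\varepsilon n$ of the $dn$ factor rows exactly, up to a common permutation and rescaling of the columns.

If, in addition, the factors are in general position and every vertex lies in at least $r+L/K$ distinct sampled entries, then it outputs all the rows.

*Proof:* By Lemma 6, the subsystem $\mathbf f$ exists. Suppose that $\mathbf z^{(i)}\equiv\mathbf z^*\pmod{p^{2^i}}$. Taylor expansion of the polynomials gives
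$$\mathbf f(\mathbf z^{(i)})\equiv\nabla\mathbf f(\mathbf z^{(i)})(\mathbf z^{(i)}-\mathbf z^*)\pmod{p^{2^{i+1}}}.$$
The Jacobian is invertible modulo $p$, and hence modulo all its powers. So (5) gives $\mathbf z^{(i+1)}\equiv\mathbf z^*\pmod{p^{2^{i+1}}}$. After $O(\log(dB))$ iterations, rational reconstruction returns $\mathbf z^*$. Every row found in Step 5 is then a true row. All the numbers involved have polynomial length, which gives the running time.

Fix $k$ and $l$. Let $X$ be the set of vertices $v$ of mode $k$ that lie in no sample with $e\setminus\{v\}\subseteq S_l$. The box $X\times\prod_{k'\ne k}S_{k',l}$ contains no sample, so $|X|\le K\varepsilon n$. By Lemma 1(a), every vertex outside these $dr$ sets is recovered. This proves the first claim.

Under the additional assumptions, each vertex of the unrecovered set $W$ lies in at most $r-1$ distinct sampled entries that are not shared by $W$. It therefore lies in at least $t$ shared samples. Lemma 2 gives $W=\emptyset$. ■

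## IV. Sampling Rate for Random Entries

Let $e_1,e_2,\dots$ be independent uniformly random entries, independent of $\mathcal U$. We run Steps 1–4 on the first $m_0=\lceil K^{31}\rceil n$ samples, and Step 5 on all available samples.

### A. A Bound for All Parameters

*Lemma 7:* Take $Ln$ random samples, and let $j\ge2$ satisfy $2^{j-1}\ge\mathrm e^2dL/j$. With probability at least $1-2\mathrm eL/(jn)$, every nonempty $W$ with $|W|\le jn/(\mathrm eL)$ shares fewer than $j|W|$ samples.

*Proof:* Let $|W|=s$ and $x_s=\mathrm eLs/(2jn)\le1/2$. A sample is shared with probability at most $s^2/(2n^2)$. By Chernoff's bound, $W$ shares at least $js$ samples with probability at most $x_s^{js}$. The union bound over sets of size $s$ is at most
$$\Big(\frac{\mathrm edn}{s}x_s^j\Big)^s=\Big(\frac{\mathrm e^2dL}{2j}x_s^{j-1}\Big)^s\le x_s^s\le s\,x_1\,2^{1-s}.$$
The sum over $s$ is at most $4x_1$. ■

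*Theorem 2:* For every $(p,\gamma)$-separable $\mathcal U$, the algorithm recovers $\mathcal U$ exactly from $m_0+\lceil2Kn\log n\rceil$ random entries, with probability at least $1-7K^2/n$.

*Proof:* For the first $m_0$ samples, Hoeffding's inequality and a union bound over the $2^{dn}$ boxes give (U1) with $\varepsilon=K^{-15}$. The failure probability is at most $2^{dn+1}\mathrm e^{-2Kn}\le1/n$. Lemma 7 with $j=L/K^2$ gives (U2), with failure probability at most $2\mathrm eK^2/n$. On these events, $S$ is recovered.

Fix $v$ and $l$. Each later sample contains $v$ and has its other vertices in $S_l$ with probability at least $1/(Kn)$. Such a sample occurs for every pair $(v,l)$, except with probability at most $drn\cdot n^{-2}\le K/n$. Lemma 1(a) then shows that Step 5 recovers all rows. ■

### B. The Uniqueness Threshold

Now fix $d,r,p,\gamma$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over separable tensors. Define
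$$\tau=\min\big\{m:\ \{\mathbf w(e_s,v):s\le m,\ v\in e_s\}\text{ spans }\mathbb Q^r\text{ for every }v\big\}.$$
By Lemma 1(b), the completion is not unique before time $\tau$.

Let $\rho$ be the minimum, over vertices $v$ and proper subspaces $E\subset\mathbb Q^r$, of the fraction of entries $e\ni v$ with $\mathbf w(e,v)\notin E$. This fraction depends on $v$ only through its mode. Each such $E$ is orthogonal to an integer vector that is a unit in some coordinate $l$. Lemma 1(a) therefore gives $\rho\ge\gamma^{d-1}\ge1/K$.

*Lemma 8:* For each fixed $\delta\in(0,1)$, with high probability $|\tau\rho/(n\log n)-1|\le\delta$.

*Proof:* Suppose that the vectors at $v$ do not span at time $m$. Then at most $r-1$ of them span a proper subspace containing all the others. Summing over the times at which these occur bounds the probability by
$$(1+m/n)^{r-1}(1-\rho/n)^{m-r}.$$
A union bound over $v$ proves the upper estimate.

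For the lower estimate, take a mode and a subspace $E$ attaining $\rho$. Among the first $(1-\delta)n\log n/\rho$ samples, with high probability at most $(1-\delta/2)n\log n$ have their vector for this mode outside $E$. Their vertices in this mode are independent and uniform. By the coupon collector bound, they miss some vertex with high probability. ■

Put $m_-=\lfloor3n\log n/(4\rho)\rfloor$, $m_+=\lceil2n\log n/\rho\rceil$ and $\kappa=1/200$. With high probability, $m_0\le m_-\le\tau\le m_+$.

*Lemma 9:* With high probability, at time $\tau$ there is no nonempty blocked set of size at most $n/K^4$.

*Proof:* Call $v$ *weak* if some proper subspace contains all but fewer than $\kappa\log n$ of the vectors $\mathbf w(e_s,v)$ with $s\le m_-$ and $v\in e_s$. Call two vertices *adjacent* if one of the first $m_+$ samples contains both. We first show that, with high probability, no two weak vertices are adjacent or have a common neighbor.

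Fix $u\ne v$ and a set $I$ of at most two times. Ignore the samples with times in $I$ and those containing both $u$ and $v$. If $u$ and $v$ are both weak, then there are two disjoint sets of at most $r-1$ remaining samples, containing $u$ and $v$ respectively, whose vectors span proper subspaces $E_u$ and $E_v$ with the following property. Fewer than $2\kappa\log n$ remaining samples up to time $m_-$ have a vector at $u$ outside $E_u$, or a vector at $v$ outside $E_v$.

Given the two chosen sets, each other sample with time outside $I$ contributes to this count independently, with probability at least $2\rho/n-2/n^2$. For large $n$, the mean of the count is at least $1.48\log n$. A binomial variable of mean $\mu$ is at most $y<\mu$ with probability at most $\mathrm e^{-\mu}(\mathrm e\mu/y)^y$, which here is at most $n^{-1.41}$. Summing over the two chosen sets costs a factor $(1+m_-/n)^{2r}$. The resulting event has probability at most $n^{-1.4}$ and is independent of the samples in $I$.

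Take $I$ to be the times of one or two samples linking $u$ to $v$. The expected number of linked weak pairs is then at most
$$(dn)^2\Big(\frac{m_+}{n^2}+\frac{dn\,m_+^2}{n^4}\Big)n^{-1.4}=o(1).$$

Now let $W$ be a nonempty blocked set at time $\tau$. A vertex of $W$ that is not weak lies in at least $\kappa\log n$ shared samples. A weak vertex of $W$ lies in at least one, because its vectors span at time $\tau$. It is therefore adjacent to a vertex of $W$ that is not weak, and different weak vertices have different such neighbors. Thus at least half of $W$ is not weak, and $W$ shares at least $j|W|$ samples, where $j=\kappa\log n/(2d)$.

Apply Lemma 7 to the first $m_+$ samples. Here $L/j\le1200dK$ and $j\to\infty$. With high probability, the lemma excludes every such $W$ of size at most $n/(1200\,\mathrm e\,dK)$, and this bound is at least $n/K^4$. ■

To show that $\tau$ is exactly the uniqueness threshold, we must also exclude competitors with arbitrary complex factors.

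*Lemma 10:* With high probability, every complex tensor $\mathcal U'$ of rank at most $r$ that agrees with $\mathcal U$ on the first $m_-$ samples has a factorization whose rows equal $\mathbf a_v$ for all but at most $n/K^4$ vertices $v$.

*Proof:* Fix a small constant $\delta>0$. Any $s$ polynomials of degree at most $d$ in $D$ variables have at most $\binom{sd+D}{D}$ zero patterns [24]. Apply this to the differences $\mathcal U'(e)-\mathcal U(e)$, with the $D=drn$ factor coordinates of $\mathcal U'$ as variables. By the double sampling bound [25], the probability that some consistent $\mathcal U'$ differs from $\mathcal U$ on more than a fraction $\delta$ of all entries is at most
$$2\binom{2m_-d+D}{D}2^{-\delta m_-/2}=o(1).$$
Here we used that the logarithm of the binomial coefficient is $O(n\log\log n)$.

Suppose then that $\mathcal U'$ differs from $\mathcal U$ on at most a fraction $\delta$ of the entries. Choose $v_{k,l}\in V_{k,l}$ independently and uniformly. The two tensors differ somewhere on the $r\times\dots\times r$ subtensor indexed by these vertices with probability at most $r^d\delta\gamma^{-d}$.

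For $v$ in mode $k$, let $e_{v,l}=\{v\}\cup\{v_{k',l}:k'\ne k\}$. The expected number of pairs $(v,l)$ for which the tensors differ at $e_{v,l}$ is at most $drn\delta\gamma^{1-d}$. If $\delta$ is small enough, some choice of the $v_{k,l}$ gives agreement on the subtensor and at most $n/K^4$ such pairs.

The factor matrices of this subtensor of $\mathcal U$ are invertible, since they are diagonal and invertible modulo $p$. For $d\ge3$, such a tensor has rank $r$, and its decomposition into $r$ terms is unique up to permutation and scaling [26]. We may therefore normalize the rows $\mathbf b_v$ of $\mathcal U'$ so that $\mathbf b_v=\mathbf a_v$ at all the $v_{k,l}$. Whenever the tensors agree at $e_{v,1},\dots,e_{v,r}$, equation (1) and Lemma 1(a) give $\mathbf b_v=\mathbf a_v$. ■

*Theorem 3:* Fix $d\ge3$, $r$, $p$ and $\gamma$, and let $\mathcal U$ be $(p,\gamma)$-separable. With high probability, both of the following hold.

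1. The time $\tau=(1+o(1))n\log n/\rho$ is the first at which $\mathcal U$ is the only complex tensor of rank at most $r$ consistent with the samples.
2. The algorithm recovers $\mathcal U$ exactly from the first $\tau$ samples, in time polynomial in $n$ and $B$.

*Proof:* Lemma 8 gives the value of $\tau$, and Lemma 1(b) excludes uniqueness before $\tau$. Let $\mathcal U'$ be consistent with the first $\tau$ samples, with rows $\mathbf b_v$ as in Lemma 10. Put $W=\{v:\mathbf b_v\ne\mathbf a_v\}$. Every sample with $e\cap W=\{v\}$ satisfies $\langle\mathbf b_v-\mathbf a_v,\mathbf w(e,v)\rangle=0$. So $W$ is blocked, and it is empty by Lemma 9.

As in the proof of Theorem 2, the first $m_0$ samples are $K^{-15}$-uniform with high probability. By Theorem 1, the algorithm leaves at most $n/K^{13}$ vertices unrecovered. They form a blocked set at time $\tau$, which is again empty by Lemma 9. ■

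## V. Extensions

### A. Generic Integer Factors

*Corollary 1:* Let the factor coordinates be independent integers of absolute value at most $2^B$, each odd with probability in $[1/3,2/3]$. For example, each may be an arbitrary integer plus a fair random bit. The following hold with high probability over the factors and the samples, using $p=2$.

1. For fixed $d\ge3$ and $r$, the conclusions of Theorem 3 hold.
2. For every $\delta\in(0,1)$ there is $c>0$ such that, if $d\ge3$ and $rd\le c\log n$, then $n^{1+\delta}$ random entries suffice for exact recovery in time polynomial in $n$ and $B$.
3. Fix $d\ge3$ and $r$, and let each coordinate be uniform on its own interval of at least $n^{rd}$ consecutive integers. Then recovery occurs as soon as every slice contains $r$ distinct sampled entries. This happens at time $n\log n+(r-1)n\log\log n+O(n)$, where the last term is bounded in probability after division by $n$.

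*Proof:* A row is pure of a given type with probability at least $3^{-r}$. By Chernoff's bound, $\mathcal U$ is $(2,3^{-r}/2)$-separable except with probability at most $dr\exp(-3^{-r}n/8)$. Then $K\le24^{rd}$, so the first two claims follow from Theorems 3 and 2.

General position requires at most $dn^{r(d-1)}$ determinants, each of degree $r(d-1)$, to be nonzero. None of them is the zero polynomial. Indeed, given distinct entries $e^1,\dots,e^r$ containing $v$, take the $l$-th columns of the factors to be the indicators of the vertices of $e^l$. This produces the identity matrix. By the Schwartz–Zippel lemma, general position fails with probability at most $rd^2n^{-r}$.

In general position, $\tau$ is the first time at which every slice contains $r$ distinct sampled entries. With high probability, no entry is repeated among $O(n\log n)$ samples. The formula is then the coupon collector theorem for $r$ copies [27], applied to each mode. ■

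The third claim attains, with an efficient algorithm, the lower bound noted in [4], including its second term.

*Remark 1:* Suppose that the coordinates are i.i.d. from a fixed, finitely supported law on $\mathbb Q$ that takes two different absolute values. Scale its support to integers with greatest common divisor one. Some prime then divides one of these integers but not all of them. For fixed $d$ and $r$, the tensor is separable modulo that prime with high probability, so Theorem 3 applies.

### B. Explicit Patterns With $O(n)$ Entries

We use the expander-walk patterns studied in [14].

*Corollary 2:* Take a simple $\Delta$-regular graph on $n$ vertices, with $\Delta\ge2r$, whose nontrivial normalized eigenvalues have absolute value at most $\lambda\le K^{-16}$. Let $\Omega$ consist of its $n\Delta^{d-1}$ walks $(x_1,\dots,x_d)$. The algorithm exactly recovers from $\Omega$ every $(p,\gamma)$-separable tensor whose factors are in general position.

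*Proof:* The transition matrix is within $\lambda$, in operator norm, of the averaging matrix. Replacing its $d-1$ occurrences one at a time proves (U1) with $\varepsilon=(d-1)\lambda\le K^{-15}$.

Let $W$ have $s_k$ vertices in mode $k$. By the expander mixing lemma, the number of samples it shares is at most
$$L\sum_{k<k'}\Big(\frac{s_ks_{k'}}n+\lambda\sqrt{s_ks_{k'}}\Big)\le L|W|\Big(\frac{|W|}{2n}+\frac{d\lambda}2\Big).$$
This proves (U2). Every vertex lies in $L=\Delta^{d-1}\ge r+L/K$ distinct sampled entries, so Theorem 1 applies. ■

For fixed $K$, Ramanujan graphs [28] give such patterns with constant $\Delta$ for infinitely many $n$. The number of samples is then a constant multiple of the number of unknowns.

### C. The Role of Exact Data

The algorithm reads the last digits of the entries, so it does not apply to data whose last digits have been lost. Under a standard cryptographic conjecture, some such restriction is necessary. Consider the tensor of order five and rank at most two
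$$\mathcal U_0(x_1,\dots,x_5)=s_1(x_1)s_2(x_2)s_3(x_3)\big(1-2y_4(x_4)y_5(x_5)\big),$$
where the $s_k$ are random signs and the $y_k$ are random bits. Its random entries are outputs of the five-partite form of Goldreich's generator with the XOR–AND predicate. This generator is conjectured to be pseudorandom up to $n^{3/2-\delta}$ outputs [29].

Multiply every factor of $\mathcal U_0$ by $2^b$, and add a random bit to each coordinate. The resulting $\mathcal U$ is covered by Corollary 1, and $2^{-5b}\mathcal U=\mathcal U_0+O(2^{-b})$ entrywise. Thus samples of $2^{5b}\mathcal U_0$ are samples of $\mathcal U$ with relative errors $O(2^{-b})$. An efficient method that approximated $\mathcal U$ from $O(n\log n)$ samples despite such errors would predict the generator. The same would be true of a method that completed every integer tensor of rank two from that many samples.

## VI. Conclusions

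For tensors of fixed order and CP rank whose factors are separable modulo a fixed prime, exact completion from random entries becomes computationally feasible at the same sample at which it becomes unique, with high probability. This includes arbitrary integer factors with random last bits, and it answers the question of [1] for this class of data. The initial point comes from the divisibility pattern of $O(n)$ entries, and the $p$-adic Newton iteration converges from it with no condition on singular values.

The result is a statement about computational complexity. The constant $K^{31}$ has not been optimized, and we make no claim about practical sample sizes. Our bounds grow exponentially with $rd$. Polynomial dependence on the rank at fixed order, and corresponding results for the Tucker and tensor-train formats, are not established here.
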